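# ALPS AT THE NOISE FLOOR: HOW PERIODIC IS ACCELERATED HARD THRESHOLDING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cevher's accelerated hard-thresholding algorithm FLIHT reaches the noise floor when its restricted condition number is below 10/9. His paper also asserts that the algorithm is eventually periodic, and suggests that it may converge. We determine how much of this is true. For condition number at most 8/7, and any ortho-basis or tight frame without repeated atoms, the supports are eventually periodic for all measurements in $\mathbb R^M$ outside a closed set of Hausdorff dimension at most $M-1$. We then construct matrices, with condition number arbitrarily close to 1, on which this dimension is attained and arbitrarily long periods occur on open sets. On other such matrices the supports can spell any binary sequence (sparsity $K\ge3$), and eventual periodicity is undecidable ($K\ge4$). Finally, for suitable square matrices, iid signals and proportional sparsity, Gaussian noise prevents convergence with overwhelming probability.

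## 1. INTRODUCTION

Compressive sensing (CS) estimates a signal $x^*\in\mathbb R^N$ from the samples

$$u=\Phi x^*+n,\qquad \Phi\in\mathbb R^{M\times N}.\tag{1}$$

Sparsity is measured in an ortho-basis or tight frame $D\in\mathbb R^{N'\times N}$, with $D^TD=I$ and rows (atoms) $d_j$. Let $\Sigma_s$ be the set of linear combinations of at most $s$ atoms, and fix $1\le K<N'$. We assume the stable embedding (SE)

$$\mu\|x\|^2\le\|\Phi x\|^2\le L\|x\|^2\qquad(x\in\Sigma_{3K}),\tag{2}$$

and rescale $\Phi$ and $u$ so that $L=1$.

With $B=I-\Phi^T\Phi$ and $c=\Phi^Tu$, the algebraic pursuits (ALPS) of [1] read

$$v_i=c+B\big((1+\theta_i)x_i-\theta_ix_{i-1}\big),\qquad x_{i+1}=\Pi_{S_i}v_i.\tag{3}$$

Here $\Pi_S=\sum_{j\in S}d_jd_j^T$, and the *support* $S_i$ indexes the $K$ largest values of $|\langle d_j,v_i\rangle|$, with ties broken arbitrarily. LIHT takes $\theta_i=0$. FLIHT takes the momentum of FISTA [2]: $\theta_i=(t_i-1)/t_{i+1}$, where $t_1=1$ and $t_{i+1}=(1+\sqrt{1+4t_i^2})/2$. Thus $\theta_i\in[0,1]$ and $\theta_i\to1$.

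Theorem 2 of [1] bounds the eventual error of FLIHT by $O(\|n\|)$ when $L/\mu<10/9$. Its proof closes with two further statements: that the algorithm is eventually periodic, because there are finitely many supports, and that it may even converge. The first argument is Foucart's for hard thresholding pursuit [3], where the support determines the iterate. In (3), the amplitudes remember the whole past, so that argument does not apply.

We study the weakest reading of the claim, namely that the sequence $(S_i)$ is eventually periodic. For an ortho-basis, this is automatic if $x^*$ has $K$ coefficients well above the noise. The question matters when the signal is only compressible, or when $K$ is overestimated.

We show that the claim is true outside a set of measurements of codimension at least one (Theorem 1). No bound of the form $L/\mu\le1+\epsilon$ can reduce the dimension of that set, bound the period, or force convergence (Theorem 2). The exceptional orbits can carry out arbitrary computations (Theorem 3), and non-convergence can be the typical outcome under Gaussian noise (Theorem 4).

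**Earlier work.** Convergence of thresholding iterations is known without momentum [4], with small momentum [5], and with a descent safeguard [6]. Later SE analyses of momentum methods give error bounds down to the noise floor [7, 8], and [9] studies support stabilization for an adaptive heavy-ball variant. None of these describes FLIHT at the noise floor. Polygonal cycles are known for the heavy-ball method on smooth, non-quadratic functions [10]. Our examples also use a polygon, but with an almost perfectly conditioned quadratic.

The closest results concern piecewise contractions. Almost-sure periodicity is known for planar similarities [11] and interval maps [12], with a dimension bound for affine interval maps [13]. In higher dimensions, there is a topological genericity theorem [14], and an almost-sure theorem under an entropy hypothesis [15]. Such hypotheses are not automatic, since piecewise affine contractions can have positive entropy [16]. Our proof of Theorem 1 follows the counting scheme of this literature. The added ingredient is a linear-algebra argument that gives zero entropy for generic $u$, although the linear parts need not commute. Theorem 2 uses the classical contracted rotations [17], and Theorem 3 uses the stack encoding of [18, 19].

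**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf 1$ for the all-ones vector, and $\dim_H$ for Hausdorff dimension.

**Organization.** Section 2 states two lemmata. Section 3 gives the periodicity theorem, and Section 4 the examples. Section 5 concludes, and the appendix contains the proofs.

## 2. THE ITERATION: BRANCHES AND CLOCKS

**Branches.** Suppose that $\theta_i\to\theta\in[0,1]$. A *state* is a pair $z=(x,x')\in\Sigma_K^2$, and we use the norm $|z|=\max(\|x\|,\|x'\|/2)$. Let $X_R$ be the compact set of states with $\|x\|,\|x'\|\le R$. Define the linear maps

$$v(z,u)=\Phi^Tu+B\big((1+\theta)x-\theta x'\big),\qquad F_S(z,u)=\big(\Pi_Sv(z,u),\,x\big).$$

For a word $w=(S_1,\dots,S_k)$ of $K$-element sets, $F_w(\cdot,u)$ applies these branches in order. The word is *admissible* at $(z,u)$ if each letter is a valid choice of the $K$ largest coefficients at its step. This is a closed condition on $(z,u)$.

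Let $\mathcal A=\{d_j\pm d_l:j\ne l\}$ and $h_a(z,u)=\langle a,v(z,u)\rangle$. We call $(z,u)$ a *tie* if $h_a(z,u)=0$ for some $a\in\mathcal A$. Away from ties, the signs of the $h_a$ determine a unique admissible letter.

**Lemma 1.** *Let $L/\mu\le8/7$, and let $w$ be any word of length $k$.*

1. *For $x,x'\in\Sigma_{2K}$ and any $\theta\in[0,1]$,*
$$\|\Pi_Sv((x,x'),u)\|\le\|u\|+\|x\|/4+\|x'\|/8.$$
2. *If $R\ge2\|u\|$, then $F_w(\cdot,u)$ maps $X_R$ into itself. For all states $z,z'$,*
$$|F_w(z,u)-F_w(z',u')|\le2^{-k}|z-z'|+2\|u-u'\|.$$
3. *For $a\in\mathcal A$, write $h_a(F_w(z,u),u)=m_{w,a}(z)+\ell_{w,a}(u)$ with linear functionals $m_{w,a},\ell_{w,a}$. Then, for all states $z$,*
$$|m_{w,a}(z)|\le2^{-k}\|a\|\,|z|,\qquad\|\ell_{w,a}\|\ge\|a\|/8.$$

Thus each comparison forgets the starting point but stays sensitive to the measurements.

**Clocks.** Now let $D=I$, and run FLIHT from $x_0=x_1=0$. Momentum can push the support forever around a ring of eight groups of coordinates.

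**Lemma 2.** *There are a finite set of stations, a route $p(1),p(2),\dots$ through them, and a time $i_0\ge4$, such that $p(1),\dots,p(i_0+7)$ are distinct, $p(i+8)=p(i)$ for $i\ge i_0$, and the following holds.*

*Fix $K$ and $b>0$. Partition the coordinates into layers, one per station, each of size at least $K$. Then there are rational $B^0\succeq0$ and $c^0$, with $\|B^0\|<b$ and $\|c^0-\mathbf 1\|_\infty<b$, such that:*

1. *$c^0$ is constant on each layer, and $B^0$ is constant on each block of two layers. Block $(p(i+1),p(i))$ has a fixed value $\beta>0$, and block $(p(i),p(i-2))$ vanishes, for all $i\ge i_0$.*
2. *For all $(B,c)$ in a neighborhood of $(B^0,c^0)$ and all $i\ge1$, the support $S_i$ lies in the layer of $p(i)$, and all entries of $v_i$ lie in $(3/4,5/4)$.*

We write $I_{\rm in}$ for the layer of $p(i_0-1)$, and $I_0,\dots,I_7$ for those of $p(i_0),\dots,p(i_0+7)$. The ring is traversed in one direction. We can therefore perturb the block from $I_k$ to $I_{k+1}$ freely, and its transpose has no effect on the iterates. Adding a small multiple of $I$ restores $B\succeq0$, again without affecting them.

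**Realization.** If $0\preceq B\preceq bI$ with $b<1$, then $(B,c)$ comes from $\Phi=(I-B)^{1/2}$ and $u=\Phi^{-1}c$, and (2) holds with $\mu=1-b$.

We may also append an identity block to $\Phi$. On its coordinates, $v_i=c$ at all times. In Lemma 2, those with $c_j>2$ are always selected. They raise $K$ to any larger value, and can carry a signal that is arbitrarily large relative to the noise. Those with $|c_j|<1/2$ are never selected. We always append one of the latter, so that $L=1$ is the best upper constant in (2).

In the same way, appending a wide SE matrix with small measurements makes $M/N$ arbitrarily small.

## 3. PERIODICITY FOR ALMOST ALL MEASUREMENTS

The first theorem covers the whole range $L/\mu<10/9$ considered in [1].

**Theorem 1.** *Let $L/\mu\le8/7$, and suppose that $d_j\ne\pm d_l$ for $j\ne l$. Let $\theta_i\in[0,1]$ converge to $\theta$. There is a closed set $E\subset\mathbb R^M$ with*

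$$\dim_HE\le M-1$$

*such that, for every $u\notin E$ and all $x_0,x_1\in\Sigma_K$, the supports in (3) are eventually periodic and the iterates approach a periodic orbit. If $\theta\le1/2$, that orbit is a fixed point.*

In particular, the supports of FLIHT are almost surely eventually periodic whenever the noise has a density. The last sentence of the theorem follows from the usual descent argument for inertial methods (cf. [5]). We include it to show that the cycles below are caused by momentum.

## 4. EXAMPLES

Throughout this section, $D=I$ and FLIHT starts from zero. We call $\Phi$ *$\epsilon$-conditioned* if (2) holds with best upper constant $L=1$ and $L/\mu\le1+\epsilon$. We fix an arbitrary $\epsilon\in(0,1/7]$.

**The dimension bound is attained.** A single matrix shows that Theorem 1 is sharp, and that the number of possible supports does not bound the period.

**Theorem 2.** *For every $K\ge1$, there is an $\epsilon$-conditioned $\Phi$ with the following properties, under any tie-breaking rule.*

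1. *The set of $u$ whose support sequence is not eventually periodic has Hausdorff dimension exactly $M-1$.*
2. *For every $q\ge2$, there is a nonempty open set of $u$ on which the supports have eventual least period $8q$ and the iterates do not converge.*

**The exceptional orbits can compute.** Very small sparsity suffices for this.

**Theorem 3.**

1. *For every $K\ge3$, there are an $\epsilon$-conditioned $\Phi$, a line segment in $\mathbb R^M$, a coordinate set $A$ and a time $i_0$ with the following property. For every sequence of signs $(\omega_k)_{k\ge0}$, some $u$ on the segment makes $S_{i_0+k}$ meet $A$ exactly when $\omega_k=+1$.*
2. *For every $K\ge4$, there is a fixed rational $\epsilon$-conditioned $\Phi$ for which no algorithm decides, given a rational $u$, whether the supports are eventually periodic.*

**Non-convergence can be typical.** The last example requires no tuning of $u$. It allows sparse signal distributions and any fixed signal-to-noise ratio.

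**Theorem 4.** *Fix a distribution $\nu$ on $\mathbb R$, a noise level $\sigma>0$ and $\rho\in(0,1)$. Let $x^*$ have iid entries with law $\nu$, let $n\sim\mathcal N(0,\sigma^2I)$ be independent of $x^*$, and let $K=\lfloor\rho N\rfloor$. There are $\gamma>0$ and, for all large $N$, an $\epsilon$-conditioned $N\times N$ matrix such that, with probability at least $1-e^{-\gamma N}$,*

$$|S_i\setminus S_{i-1}|\ge\gamma N\quad\text{and}\quad\|x_{i+1}-x_i\|^2\ge\gamma N\qquad\text{for all }i\ge2.$$

On the same instances, LIHT converges almost surely by Theorem 1.

## 5. CONCLUSIONS

The guarantee for FLIHT in [1] can be strengthened to eventual periodicity of the supports outside a set of dimension $M-1$. That dimension cannot be lowered, and periodicity cannot be replaced by convergence, under any condition $L/\mu\le1+\epsilon$. The error bound of [1] is unaffected, but a stopping rule that waits for a repeated support or a small step may never fire.

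We do not claim that 8/7 is optimal. Our matrices are designed, and whether FLIHT typically converges for Gaussian $\Phi$ remains open.

## Appendix: Technical derivations

**Lemma 1.** By (2), $0\le\langle y,By\rangle\le\|y\|^2/8$ on the span of any $3K$ atoms. Hence

$$|\langle y,By'\rangle|\le\|y\|\|y'\|/8\qquad(y\in\Sigma_K,\ y'\in\Sigma_{2K}).\tag{4}$$

Since $0\preceq\Pi_S\preceq I$, the vector $y=\Pi_Sv\in\Sigma_K$ satisfies $\|y\|^2\le\langle y,v\rangle$. Together with (4) and $\|\Phi y\|\le\|y\|$, this gives part 1.

Part 1 gives the invariance of $X_R$. Applied with $u=0$ to a difference of two states, it shows that each branch contracts $|\cdot|$ by $1/2$. Moreover,
$$F_w(z,u)-F_w(z,u')=F_w(0,u-u')\in X_{2\|u-u'\|}.$$
This proves part 2.

The bound on $m_{w,a}$ follows from part 2 and (4), because $a\in\Sigma_2\subset\Sigma_{2K}$. For $\ell_{w,a}$, take $u=\Phi a$. Then $\|u\|\le\|a\|$ and $F_w(0,u)\in X_{2\|a\|}$, so

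$$\ell_{w,a}(u)\ge\tfrac78\|a\|^2-\tfrac18\cdot3\cdot2\|a\|^2=\tfrac18\|a\|^2.\qquad\square$$

**Theorem 1.** By hypothesis, $0\notin\mathcal A$. So the norms $\|\ell_{w,a}\|$ have a positive lower bound.

*Step 1: for generic $u$, each state has finitely many ties in its future.* For a finite set $J$ of pairs $(w,a)$, consider the linear subspace

$$V_J=\{u:\ \text{some }z\in\mathbb R^{2N}\text{ has }m_{w,a}(z)+\ell_{w,a}(u)=0\text{ for all }(w,a)\in J\}.$$

Let $E_0$ be the union of those $V_J$ that are proper. This union is countable, so $\dim_HE_0\le M-1$.

Suppose that $(z,u)$ satisfies the equations of infinitely many pairs. List their functionals as $(m_j,\ell_j)$, ordered so that $m_1,\dots,m_r$ is a basis of the span of all the $m_j$. The word lengths tend to infinity and the states span $\mathbb R^{2N}$, so $m_j\to0$ by Lemma 1(3). Thus $m_j=\sum_{s\le r}\lambda_{js}m_s$, with $\lambda_{js}\to0$.

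For large $j$, the functional $\ell_j-\sum_{s\le r}\lambda_{js}\ell_s$ is therefore nonzero. It vanishes on $V_J$ for $J=\{1,\dots,r,j\}$. So this $V_J$ is proper, and $u\in E_0$.

Consequently, for $u\notin E_0$ and any fixed state $z$, all sufficiently long admissible words extend uniquely. The number of admissible words of length $k$ at $(z,u)$ is then bounded in $k$.

*Step 2: a locally uniform count.* Fix $u_0\notin E_0$ and $\eta>0$, and put $R=2\|u_0\|+2$. For each $z\in X_R$, Step 1 gives $k(z)\ge1$ such that at most $2^{\eta k(z)}$ words of length $k(z)$ are admissible at $(z,u_0)$. Admissibility is closed, so no other word of that length is admissible in some open neighborhood of $(z,u_0)$.

Finitely many such neighborhoods $O_j$, with lengths $k_j\le k^*$, cover $X_R\times\{u_0\}$. By compactness, there is $\delta\in(0,1)$ such that, for each $z\in X_R$, the set

$$\{(z',u):|z'-z|\le3\delta,\ \|u-u_0\|\le\delta\}$$

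lies in a single $O_j$.

Let $U$ be the open $\delta$-ball about $u_0$. Cover $X_R$ by finitely many sets $Q=\{z\in X_R:|z-z_0|\le\delta\}$ with $z_0\in X_R$. Fix $Q$ and a word $w$. By Lemma 1(2), all pairs $(F_w(z,u),u)$ with $(z,u)\in Q\times U$ lie in one $O_j$. Hence, over all of $Q\times U$, there are at most $2^{\eta k_j}$ possibilities for the $k_j$ letters after $w$.

By induction on $k$, every $w$ has at most $2^{\eta(k+k^*)}$ continuations of length $k$. Taking $w$ empty and summing over $Q$, only $O(2^{\eta k})$ words of length $k$ are admissible anywhere in $X_R\times U$.

*Step 3: the exceptional set.* For $k\ge1$, let $E_k$ consist of those $u$ for which some admissible word of length $k$ leads from a state in $X_{2\|u\|}$ to a tie. Each $E_k$ is closed by compactness. Put $E=\bigcap_{k\ge1}E_k$.

By Step 2 and Lemma 1(3), $E_k\cap U$ is covered by $O(2^{\eta k})$ slabs $\{|\ell_{w,a}(u)|\le2^{-k}\|a\|R\}$. Each has width $O(2^{-k})$, so its intersection with $U$ is covered by $O(2^{k(M-1)})$ balls of radius $2^{-k}$. Thus $\dim_H(E\cap U)\le M-1+\eta$.

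Countably many such balls $U$ cover $\mathbb R^M\setminus E_0$. Since $\eta$ is arbitrary, $\dim_HE\le M-1$.

*Step 4: the actual iteration.* Let $u\notin E$ and $z_i=(x_i,x_{i-1})$. Lemma 1(1) shows that the iterates are bounded, with $\limsup\|x_i\|\le\frac85\|u\|$. Since $\theta_i\to\theta$,

$$v_i=v(z_i,u)+o(1),\qquad z_{i+1}=F_{S_i}(z_i,u)+o(1).\tag{5}$$

Let $z$ be a limit point of $(z_i)$, and fix $k$. Pass to a subsequence on which $z_i\to z$, the $k$ preceding supports are fixed, and $z_{i-k}$ converges. This exhibits $z$ as the endpoint of an admissible word of length $k$ starting in $X_{2\|u\|}$. As $u\notin E$, no limit point is a tie.

So all $|h_a(z_i,u)|$ are eventually bounded away from zero. There is therefore $\delta'>0$ such that, for large $i$ and $j$, the inequality $|z_i-z_j|\le\delta'$ implies $S_i=S_j$.

Choose such a pair $i<j$, late enough that all later errors in the second relation of (5) are at most $\delta'/4$. Then

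$$|z_{i+1}-z_{j+1}|\le\delta'/2+\delta'/4+\delta'/4=\delta'.$$

By induction, $S_{i+k}=S_{j+k}$ for all $k\ge0$. Over each period, the state undergoes a fixed contraction with vanishing error. It therefore approaches a periodic orbit of the branches, and this orbit has no ties.

*Step 5: small momentum.* Now let $x_i=D^T\alpha_i$ run over that periodic orbit, with $\alpha_i$ the thresholded coefficients, and put $\Delta_i=x_i-x_{i-1}$. The vector $\alpha_{i+1}$ uniquely maximizes $\langle D^T\alpha,v_i\rangle-\|\alpha\|^2/2$ over $K$-sparse $\alpha$. Compare it with $\alpha_i$ and sum over a period. Unless the orbit is a fixed point,

$$0<\sum_i\Big(\theta\langle\Delta_{i+1},B\Delta_i\rangle-\tfrac12\langle\Delta_i,B\Delta_i\rangle\Big)\le\big(\theta-\tfrac12\big)\sum_i\langle\Delta_i,B\Delta_i\rangle.$$

The second inequality uses $\Delta_{i+1}-\Delta_i\in\Sigma_{3K}$. The last sum is nonnegative, so $\theta>1/2$. $\square$

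**Lemma 2.** Let $g_0=(7,0)$ and $g_1=(5,5)$, and let $g_{k+2}$ be $g_k$ rotated counterclockwise by $90^\circ$. For $m=0,\pm1,\pm2,\pm3,4$, the product $\langle g_k,g_{k+m}\rangle$ equals $\|g_k\|^2,\,35,\,0,\,-35,\,-\|g_k\|^2$ respectively, and $\|g_k\|^2\in\{49,50\}$. Hence, for $0\le\theta'\le\theta\le1$,

$$\langle g_k,(1+\theta)g_{i-1}-\theta'g_{i-2}\rangle\ \begin{cases}=35(1+\theta),&k\equiv i\pmod 8,\\ \le50(1+\theta)-35\theta',&\text{otherwise.}\end{cases}\tag{6}$$

So large momentum advances around the octagon. It remains to start this motion from zero.

*Stations.* Fix $T\ge4$ with $\theta_i\ge0.98$ for all $i\ge T$. Put $s_t=100\cdot4^t$ and $r=11/10$, and let $H$ be a large integer. Stations are points $G=(Rg_k,s)\in\mathbb Q^3$ of two kinds:

- a ramp $(g_t,s_t)$, for $1\le t<T$;
- rings $(r^hg_k,s_T)$, for $1\le h\le H$ and $k$ modulo 8.

The route $G_i=p(i)$ follows the ramp for $i<T$. For $i\ge T$, it is $(r^{\min(i-T+1,H)}g_i,s_T)$. Set $G_0=G_{-1}=0$ and

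$$(\tilde g,\tilde s)=(1+\theta_i)G_{i-1}-\theta_iG_{i-2}.$$

At time $i$, give the station $(Rg_k,s)$ the score

$$\big[s\tilde s-s^2/8\big]+\big[R\langle g_k,\tilde g\rangle-35R^2/r\big].\tag{7}$$

We show that $G_i$ beats every other station by at least $1/10$.

*Heights.* The first bracket equals $2\tilde s^2-(s-4\tilde s)^2/8$. We have $\tilde s=0$ for $i=1$, then $4\tilde s\in[s_i,2s_i]$ for $2\le i\le T$, and $4\tilde s\ge s_T$ afterwards. In each case, the height of $G_i$ beats every other height by at least $9s_1^2/128>10^4$.

For $i<T$, we have $|\langle g_k,\tilde g\rangle|\le150$. The second bracket is then below 200 for all stations, and above $-200$ for $G_i$. This settles $i<T$.

*Rings.* Let $i\ge T$, and let $R$ and $R_-$ be the radii of $G_i$ and $G_{i-1}$. Apply (6) with $\theta'\in\{\theta_i,\theta_i/r\}$. The direction $g_i$ maximizes $\langle g_k,\tilde g\rangle$, with value $35(1+\theta_i)R_-$ and a gap of at least $R_-$.

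In that direction, the second bracket at radius $R'$ equals

$$\tfrac{35}{r}\big(\bar R^2-(R'-\bar R)^2\big),\qquad\bar R=rR_-(1+\theta_i)/2.$$

Either $\bar R\in[0.99R,R]$, or $R=r^H$ and $\bar R\ge R$. Any other radius satisfies $R'\le R/r$ or $R'\ge rR$. It follows that $G_i$ beats every other station, of any radius $R'$, by at least $\max(R,R')^2/10$.

*Flattening the outer ring.* Now change the height of the outermost ring to 0. Scores change by $O(s_T^2)$, uniformly in $H$. A comparison with $G_i$ is affected only if $G_i$ or its competitor lies on that ring. Those comparisons had margins of order $r^{2H}$, so all margins remain at least $1/10$ for large $H$. Put $i_0=T+H-1$.

*Matrices.* For $j$ in the layer of $G=(Rg_k,s)$ and $l$ in the layer of $G'$, set

$$B^0_{jl}=\frac{\kappa}{K}\langle G,G'\rangle,\qquad c^0_j=1-\kappa\Big(\frac{s^2}8+\frac{35R^2}r\Big),$$

with a small rational $\kappa>0$. Then $B^0\succeq0$, the size bounds hold, and so does part 1.

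Suppose that the earlier supports followed the route, with nonzero entries within $\delta$ of 1. Then each entry of $v_i$ equals

$$1+\kappa\cdot(\text{score of its station})+O(\kappa\delta)+O(\|B-B^0\|+\|c-c^0\|),$$

uniformly in $i$. The scores are bounded. Choose $\delta<1/4$ small, then $\kappa$, and then the neighborhood. All entries of $v_i$ are then within $\delta$ of 1, and those in the layer of $G_i$ exceed all others. Induction gives part 2. $\square$

**Theorem 2.** By the realization in Section 2, it suffices to treat $K=1$. The data on appended coordinates range over open sets, so both conclusions persist.

Apply Lemma 2 with $b\le0.01$ and $(1-b)^{-1}\le1+\epsilon$. Let all layers be singletons, except $I_1=\{j_0,j_1\}$. For a small $\zeta\in(0,\beta)$, make three changes to $B^0$:

- set the symmetric entry between $I_0$ and $j_1$ to $\beta+\zeta$;
- set the symmetric entry between $j_1$ and $I_2$ to $\beta-\zeta$;
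- add $2\zeta I$.

Let all entries of $c$ except $c_{j_1}$ vary within $\zeta$ of $c^0$. Write $c_{j_1}=c_{j_0}-2\zeta\tau$, with $\tau\in[1/2,3/2]$. For small $\zeta$, we have $0\preceq B\preceq bI$, and Lemma 2 applies to all these data.

*The return map.* Let $\xi$ be the amplitude on $I_0$. At momentum 1, the candidates on $I_1$ have values

$$y_e=c_{j_e}+2(\beta+e\zeta)\xi\quad(e=0,1),\qquad y_1-y_0=2\zeta(\xi-\tau).$$

So choice 0 is admissible when $\xi\le\tau$, and choice 1 when $\xi\ge\tau$. After one turn, the amplitude on $I_0$ is

$$f_e(\xi)=C+2(2\beta)^6(\beta-e\zeta)\,y_e,$$

where $C$ depends only on the entries of $c$ outside $I_1$. FLIHT follows this rule with $o(1)$ errors in the map and in the threshold.

Both maps send $[1/2,3/2]$ into its interior and have slopes in $(0,1/2)$. On that interval,

$$f_0-f_1=2(2\beta)^6\zeta\,\big(y_1-2\beta(\xi-\tau)\big)>0.$$

Hence their fixed points satisfy $\xi_1<\xi_0$. Both maps preserve $J=[\xi_1,\xi_0]$, and $f_1(J)$ lies strictly to the left of $f_0(J)$. The actual amplitudes approach $J$.

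*Long periods.* The intervals $J_k=f_0^kf_1(J)$ are disjoint and move to the right as $k$ increases. The midpoint of the gap between $J_{q-2}$ and $J_{q-1}$ is a continuous function of $\tau$, with values in $(1/2,3/2)$. It therefore equals $\tau$ for some $\tau$.

The condition that $\tau$ lies in this gap is open in $c$. Under it, choice 1 occurs infinitely often, since $\tau<\xi_0$. Every sufficiently late choice 1 is followed by exactly $q-1$ choices 0 and then another 1. The least period of the supports is thus $8q$. Consecutive iterates occupy different layers, so $\|x_{i+1}-x_i\|\ge3/4$.

*Aperiodicity.* Fix an irrational $\alpha\in(0,1)$. For $\varphi\in[0,1)$, put

$$e_k=\lfloor\varphi-(k-1)\alpha\rfloor-\lfloor\varphi-k\alpha\rfloor,\qquad \pi(\varphi)=\lim_{k\to\infty}f_{e_1}\circ\dots\circ f_{e_k}(1)\in J.$$

The sums $e_1+\dots+e_k=-\lfloor\varphi-k\alpha\rfloor$ are nonincreasing in $\varphi$. Since $\alpha$ is irrational, distinct phases have distinct sequences, and the smaller phase has a 1 at the first difference. Hence $\pi$ is strictly increasing. By construction,

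$$\pi(\varphi+\alpha)=f_0(\pi(\varphi))\ \ (\varphi<1-\alpha),\qquad \pi(\varphi+\alpha-1)=f_1(\pi(\varphi))\ \ (\varphi\ge1-\alpha).\tag{8}$$

The limit defining $\pi$ is uniform in $\tau$. So, as before, we can choose $\tau$ with $\tau=\pi(1-\alpha)$.

For $\xi\in J$, let $\chi(\xi)$ be the Lebesgue measure of $\{\varphi:\pi(\varphi)<\xi\}$. This set is contained in $[0,1-\alpha)$ if $\xi\le\tau$, and contains that interval if $\xi\ge\tau$. By (8) and the ordering of $f_1(J)$ and $f_0(J)$,

$$\chi(f_0(\xi))=\chi(\xi)+\alpha\ \ (\xi\le\tau),\qquad \chi(f_1(\xi))=\chi(\xi)+\alpha-1\ \ (\xi\ge\tau).\tag{9}$$

Suppose that the choices of FLIHT eventually had period $q$. Its amplitudes would converge to a periodic orbit in $J$ that obeys these weak inequalities. Summing (9) around that orbit makes $q\alpha$ an integer, a contradiction.

Thus, for every choice of the other $M-1$ entries of $c$ in a box, some $c_{j_1}$ gives an aperiodic sequence. The aperiodic set projects onto that box, so its dimension is at least $M-1$. The map $u\mapsto c$ is a linear isomorphism, and Theorem 1 gives the reverse inequality. $\square$

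**Theorem 3.** Consider a machine with a finite set $\Lambda$ of labels and $K-2$ infinite stacks of signs. At label $\lambda$, it reads the top sign $\omega$ of a designated stack $r(\lambda)$. It then moves to a label $\lambda_\omega$, and pushes, pops or leaves each stack as dictated by $(\lambda,\omega)$. By recording the last sign read in the label, we may assume that $\lambda_+\ne\lambda_-$.

*Encoding.* Represent a stack by $y=\sum_{k\ge0}\omega_k3^{-k-1}$. Then $1/6\le|y|\le1/2$, and $y$ has the sign of the top symbol. Popping is $y\mapsto3y-\omega_0$, and pushing is $y\mapsto(y+\omega)/3$. We only pop the stack just read.

Fix a rational basis of $V=\mathbf 1^\perp\subset\mathbb R^K$. In this basis, represent the stacks by any vector $\xi=t(1,y_1,\dots,y_{K-2})$ with $t>0$. A transition $\lambda\to\lambda_\omega$ then acts by a rational linear map $W_{\lambda_\omega\lambda}$ on $V$. Define the linear functional $\psi_{\lambda_\omega\lambda}(\xi)=\omega\,ty_{r(\lambda)}$. For all other pairs of labels, put $W=0$ and $\psi=0$.

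The correct successor has $\psi\ge t/6$, and all other labels have $\psi\le0$. Choose a rational $\eta>0$ so that $\eta\|W_{\lambda'\lambda}\xi\|_\infty<t/12$ for all labels and all encodings $\xi$.

*Simulation.* In Lemma 2, let each of $I_0,\dots,I_7$ consist of one *cell* of $K$ coordinates per label. Let $I_{\rm in}$ be a single cell carrying the initial label. Let $P$ be the orthogonal projection onto $V$. To the block from cell $\lambda$ to cell $\lambda'$ of the next layer, add

$$\zeta\,(\mathbf 1\psi_{\lambda'\lambda}+\eta W_{\lambda'\lambda})P.$$

Add also the transposed blocks, and an $O(\zeta)$ rational multiple of $I$ that keeps $B\succeq0$. Finally, add $\zeta\xi_{\rm in}$ to $c^0$ on $I_{\rm in}$, where $\xi_{\rm in}$ encodes the initial stacks with $t=1$. One small rational $\zeta$ makes Lemma 2 apply to all inputs.

The iterate supported on $I_{\rm in}$ has $V$-component $\zeta\xi_{\rm in}$. Suppose that $x_i$ occupies cell $\lambda$, with a $V$-component $\xi$ that encodes the current stacks. By Lemma 2(1), the restriction of $v_i$ to cell $\lambda'$ of the next layer is

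$$C_i\mathbf 1+(1+\theta_i)\zeta\big(\psi_{\lambda'\lambda}(\xi)\mathbf 1+\eta W_{\lambda'\lambda}\xi\big),$$

where $C_i$ does not depend on $\lambda'$. By the choice of $\eta$, the $K$ largest entries form exactly the cell of the correct successor. The new $V$-component is a positive multiple of $W_{\lambda'\lambda}\xi$. Thus FLIHT simulates one machine step per iteration.

*Part 1.* Take $K=3$ and a machine that repeatedly pops its only stack, recording the sign in its label. Let $A$ be the union of the ring cells that record $+1$. The input $\xi_{\rm in}=(1,y)$, and hence $u$, ranges within a line segment.

*Part 2.* Take $K=4$. Two stacks can simulate a Turing machine. Let ours run a universal machine, and after its $k$-th simulated step visit a marked label and then wait for at least $k$ steps. If the universal machine halts, ours stays at one label forever.

In the halting case, the supports eventually have period 8. Otherwise, marked labels recur with unbounded gaps, so the supports are not eventually periodic. A finite input followed by constant padding has a rational encoding. This reduces the halting problem to ours.

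Finally, $I-B$ is rational and positive definite. Symmetric Gaussian elimination and the four-square theorem give a rational $\Phi$ with $\Phi^T\Phi=I-B$, and then $u=\Phi(I-B)^{-1}c$ is rational. In both parts, appended coordinates give all larger $K$. $\square$

**Theorem 4.** We first build a block that cycles against a fixed threshold. Consider the binary recursion

$$s_{i+1}=\mathbb 1\big[\,o+C((1+\theta_i)s_i-\theta_is_{i-1})>0\,\big],\qquad s_0=s_1=0.\tag{10}$$

It acts on eight *ring* coordinates, indexed modulo 8, and $T$ *timer* coordinates, with $T$ as in Lemma 2. We call the expression being compared with zero the *field*.

Let $q=(4,4^2,\dots,4^T)$ and let $\Lambda$ be large. With $e_k$ the unit vectors of the ring, put $Y_t=100e_{t+1}$ for $1\le t<T$, and $Y_t=0$ otherwise. Define the symmetric matrix $C$ and the offset $o$ as follows.

- On the ring, $C_{kl}=\langle g_k,g_l\rangle+\delta_{kl}/10$ and $o_k=-66$.
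- On the timers, $C=\Lambda(qq^T+I)$ and $o_t=-\Lambda q_tr_t$, where $r_1=-1$ and $r_t=3\cdot4^{t-2}$ for $t\ge2$.
- Timer $t$ is coupled to the ring by the vector $Y_t-Y_{t-1}$.

The ring block is positive definite, so $C\succ0$ for large $\Lambda$.

We claim that, after step $i$, the active timers are $1,\dots,\min(i,T)$. We also claim that the only active ring coordinate is $i$ if $i\ge2$, and that none is active if $i=1$. Assume this for earlier steps.

The extrapolated timer vector has inner product with $q$ equal to 0 at $i=1$. This product lies in $[4^{i-1},\frac73 4^{i-1}]$ for $2\le i\le T$, and is at least $4^T$ afterwards. It is therefore on the required side of each $r_t$, by at least 1. The resulting field has magnitude at least $4\Lambda$. This dominates the identity term, which is at most $2\Lambda$, and the $O(1)$ input from the ring.

The timers contribute $(1+\theta_i)Y_{i-1}-\theta_iY_{i-2}$ to the ring. This settles steps 1 and 2. At step 3, before the offset, coordinate 3 receives at least 100, and the others receive less than 53, because $\theta_3<1/2$. For $i\ge4$, (6) shows that every coordinate other than $i$ receives at most $65.2$. Coordinate $i$ receives at least 100 if $i\le T$, and at least $69$ afterwards. This proves the claim, with all fields at least $1/2$ in magnitude.

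Now set $B^\circ=\kappa C$ and $c^\circ=\mathbf 1+\kappa o$, with $\kappa$ small. The perturbation argument that ends the proof of Lemma 2 gives $\delta>0$ and an open neighborhood $\mathcal U$ of $c^\circ$ with the following property. For $c\in\mathcal U$, the block follows the pattern (10) under any selection rule that keeps magnitudes above $1+\delta$ and drops those below $1-\delta$. By scaling, the same holds for $c\in\tau\mathcal U$ with levels $(1\pm\delta)\tau$, for any $\tau>0$.

The variable $|x^*_j+n_j|$ has a positive density on $(0,\infty)$. Choose $\tau$ so that it is exceeded with probability $\rho$. Let $p_\pm$ be the probabilities of exceeding $(1\pm\delta)\tau$, so that $p_+<\rho<p_-$. With $m=T+8$, choose $\eta>0$ such that

$$p_++m\eta<\rho<p_-(1-m\eta).$$

Let $\Phi$ be block diagonal, with $\lfloor\eta N\rfloor$ copies of $(I-B^\circ)^{1/2}$ and an identity block. It is $\epsilon$-conditioned for small $\kappa$.

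On the identity block, $v_i=x^*+n$ at all times. By Hoeffding's inequality, with probability $1-e^{-\Omega(N)}$, the following hold at every step:

- fewer than $K$ entries of $v_i$ exceed $(1+\delta)\tau$ in magnitude;
- more than $K$ entries of $v_i$ exceed $(1-\delta)\tau$ in magnitude.

Selecting the $K$ largest entries is then a rule of the required kind.

The vectors $c$ on the small blocks are iid, with an everywhere positive density. Each therefore lies in $\tau\mathcal U$ with a fixed positive probability. By Hoeffding's inequality again, $\Omega(N)$ of them do so with probability $1-e^{-\Omega(N)}$. At each step $i\ge2$, every such block activates a new coordinate of magnitude at least $\tau$. Taking $\gamma$ small completes the proof. $\square$
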